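# How much less is different: a logarithmic degree threshold for silencing random neuronal networks with adjustable inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menesse and Kinouchi found that the inhibitory weight does not move the absorbing transition of a sparse neuronal network, and proposed that networks with in-degree $K\ll N$ can therefore adjust their inhibitory weights freely. We determine how far this freedom extends. We consider stochastic neurons without leak or external input, with a concave firing function below one, at a fixed supercritical coupling, on random graphs with $1\ll K\le N/\ln^2N$. Without a refractory period there is a sharp threshold $K_c=\ln N/(2q\sigma)$, where $q$ is the inhibitory fraction and $1-e^{-\sigma}$ is the uninhibited activity. Below it, the shortest lifetime that time-dependent inhibitory weights can impose is $\exp(N^{1-K/K_c+o(1)})$. Above it, bounded periodic weights silence the network from every state in $O(\ln N)$ steps on average. The lower bound also holds with a one-step refractory period. In both cases, once $K$ exceeds a large multiple of $\ln N$, we construct constant weights of bounded mean that, with high probability, silence any low-density initial state chosen independently of the graph.

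---

Models of brain criticality often place a network near an absorbing transition (AT), where activity starts to sustain itself. Inhibition acts on this transition in a way that depends on connectivity. Larremore *et al.* [1] observed that, when few neurons are active, excitatory and inhibitory spikes rarely meet at the same target. From a Fokker–Planck approximation they estimated a lifetime exponential in $N/K$. Buendía *et al.* [2] described the resulting low-activity intermediate (LAI) phase. Corral López *et al.* [3] found bursts that end in silence on the complete graph, and sustained activity in their place on sparse graphs.

Menesse and Kinouchi [4] used a tree-like mean field to show that a uniform inhibitory weight drops out of the critical line. They adopted $K/N\approx0.03$ as the boundary of low connectivity and noted that biological networks have $K/N\ll1$. They concluded that such networks may use their inhibitory weights for learning without disturbing the AT. Learning, however, makes weights differ between synapses and change in time, as in the simulations of Ref. [5]. Here we ask up to which degree the active phase survives *every* choice of inhibitory weights.

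We use the network of Ref. [4]. It has a set $E$ of $N_E=pN$ excitatory neurons and a set $I$ of $qN$ inhibitory ones, with $0<p=1-q<1$. Each neuron independently chooses $K_E=pK$ inputs from $E$ and $K_I=qK$ from $I$, uniformly and without repetition. Self-links are allowed, and the graph is then kept fixed. Let $m_i(A)$ be the number of inputs of $i$ in a set $A$, and let $E_t$ and $I_t$ be the excitatory and inhibitory neurons that fire at time $t$. With zero leak, threshold and external input,

$$V_i[t]=\frac1K\Big(J\,m_i(E_t)-\sum_{j\in I_t,\ j\to i}W_{ij}[t]\Big).\tag{1}$$

Neurons fire independently at time $t+1$ with probabilities $\Phi(V_i[t])$. As in Ref. [4], we call this the Larremore *et al.* model. In the Gerstner–Galves–Löcherbach (GGL) model, a neuron that fires at $t$ is in addition forbidden to fire at $t+1$. These are the one-step updates behind the self-consistency equations of Ref. [4].

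We assume that $\Phi$ vanishes for $V\le0$ and is continuous, increasing, concave and less than one for $V\ge0$. Put

$$F(z)=\Phi(pJz),\qquad a=F'(0^+).$$

The critical line of Ref. [4] is $K_E\Phi(J/K)=1$, which tends to $a=1$ for large $K$. We fix $1<a<\infty$. Then $F$ has a unique positive fixed point $\rho^*<1$, and we define

$$\sigma=-\ln(1-\rho^*),\qquad K_c=\frac{\ln N}{2q\sigma}.\tag{2}$$

For the rational firing function $\Phi(V)=\Gamma V/(1+\Gamma V)$, one has $a=p\Gamma J$ and $\sigma=\ln a$.

A *rule* chooses all the weights $W_{ij}[t]\ge0$ as arbitrary functions of the graph, the time, and the spikes up to time $t$. The weights need not be bounded or vary slowly. Let $\tau$ be the first time with $E_t=\emptyset$, after which the network is silent. On a given graph, the *lifetime* $T$ of a rule is the maximum of $\mathbb E\tau$ over initial states, and $T_{\min}$ is its infimum over rules.

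Throughout, $p$, $J$ and $\Phi$ are fixed, $N,K\to\infty$, and $K\le N/\ln^2N$. We write "w.h.p." for "with probability tending to one". Our first result bounds what any rule can do.

**Theorem 1 (both models).** *Fix $\varepsilon>0$. W.h.p. the graph has the following property. For every rule, every initial state with $I_0=\emptyset$ and $N/K\le|E_0|\le\rho^*N_E$, and every $t$,*

$$\mathbb P(\tau\le t)\le 2t\exp\!\big(-Ne^{-2\sigma K_I-\varepsilon K}\big).\tag{3}$$

The exponent has a simple origin. Inhibitory neurons fire at density at most about $\rho^*$. A fraction $e^{-\sigma K_I}$ of the neurons thus receives no inhibitory spike, and no weight can affect them. When excitation collapses, inhibition outlasts it by one step, so it can act twice.

The difficulty is that a rule might spare selected excitatory neurons and use them to drive inhibition against the survivors. We show that all the spikes present just after a collapse can be enclosed in a set that has little influence outside itself. Spikes that leave this set multiply whatever happens inside. The proof is in Supplemental Material I.

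A rule that never observes the network attains the same exponent.

**Theorem 2 (no refractory period).** *Fix $\varepsilon,\alpha>0$ and let $K\ge\alpha\ln N$. There are constants $g$ and $C$ with the following property. Give all links from $I$ to $E$ weight $gJ$ during two consecutive steps out of every $\lceil C\ln N\rceil$, and set all other inhibitory weights to zero. Then w.h.p.*

$$T\le O(\ln N)\,\exp\!\big(Ne^{-2\sigma K_I+\varepsilon K}\big).\tag{4}$$

The proof is in Supplemental Material II.B. Every rule also satisfies $T\le(1-F(1))^{-N}$, since all neurons may fail to fire at once. Together these bounds give our main result. *In the model without a refractory period, if $K/K_c\to r$, then w.h.p.*

$$T_{\min}=\begin{cases}\exp\big(N^{1-r+o(1)}\big),&0\le r<1,\\[2pt] O(\ln N),&1<r\le\infty.\end{cases}\tag{5}$$

One might attribute the second line to the abrupt changes of weight. However, constant weights suffice at the same order of degree.

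**Theorem 3 (both models).** *There are constants $c,C>0$ such that, for $K\ge C\ln N$, one can choose time-independent inhibitory weights, of mean at most $CJ$, with the following property. From any initial state with at most $cN$ spikes, chosen independently of the graph, $\tau\le C\ln N$ with probability tending to one over the graph and the dynamics.*

The construction, given in Supplemental Material II.C, uses three classes of inhibitory neurons. Sensors inhibit gates, gates inhibit silencers, and silencers inhibit the excitatory population. Such disinhibitory connections are familiar in cortex [6]. At low activity the silencers are too few or too quiet to matter, so activity grows past the LAI level. At a fixed density the sensors shut the gates, and the silencers deliver a volley that reaches every excitatory neuron. Each gate has a bounded number of synapses of weight $KJ$, and all other weights are $O(J)$. By Theorems 1 and 3, the degree at which constant weights can silence the network is of order $\ln N$ in both models.

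Lower bounds valid for all control policies are known for epidemics with a limited curing budget [7,8]. Short periodic pulses were found optimal for weak vaccination of well-mixed populations [9]. Our rules have no budget. They are limited only because the activity itself must generate the inhibitory spikes, and this is what sets the scale $\ln N$.

These results do not contradict the calculation of Ref. [4] for a uniform, constant weight. Indeed, our constructions let small activity grow before extinguishing it. They do show that $K/N\ll1$ is not enough to leave the inhibitory weights free. For the rational function with $q=0.2$, $a=1.5$ and $N=10^6$, the asymptotic formula (2) gives $K_c\approx85$, whereas $K/N=0.03$ gives $K=30\,000$.

In conclusion, at fixed supercritical coupling, immunity to arbitrary inhibitory weights ends at logarithmic degree. We have found the sharp constant only for time-dependent weights without a refractory period. Its value for constant weights or for the GGL model remains open, as do the effects of leak and the joint limit $a\to1$, $N\to\infty$.

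---

# Supplemental Material

## I. Analytical calculations

Write $L(A,D)=\sum_{i\in D}m_i(A)$ for the number of links from $A$ to $D$. Put

$$x_A=\frac{K|A|}{N},\qquad n_t=|E_t|,\qquad \rho_t=\frac{n_t}{N_E},\qquad x_t=x_{E_t}=K_E\rho_t .$$

The function $F$ is $a$-Lipschitz, with $F(z)>z$ on $(0,\rho^*)$ and $F(z)<z$ beyond $\rho^*$. Neuron $i$ fires at $t+1$ with probability at most

$$\phi_i[t]=F\big(m_i(E_t)/K_E\big)\le a\,m_i(E_t)/K_E .$$

We realize the dynamics with independent uniform variables $U_i[t]$, letting $i$ fire at $t$ when $U_i[t]$ is below its firing probability. Let $\mathcal G_t$ be generated by the graph, the initial state, the variables at times before $t$, and the $U_i[t]$ with $i\in E$. It determines $E_0,\dots,E_t$.

All $o(\cdot)$ terms are uniform over the sets and times involved. We omit integer parts of class sizes.

### A. Properties of the random graph

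The variables $m_i(A)$ are independent for different $i$. Each is a sum of two independent hypergeometric variables. Comparison with sampling with replacement [10] gives $\mathbb Ee^{\xi m_i(A)}\le\exp[x_A(e^\xi-1)]$ for real $\xi$, so the usual Chernoff bounds apply. A union bound gives $\mathbb P(m_i(A)\ge j)\le x_A^j/j!$.

The next lemma is a discrepancy estimate in the spirit of Ref. [11].

**Lemma 1.** *For each $\delta\in(0,1)$ there is $C_\delta\ge2$, depending only on $\delta$, with the following property. If $D$ is a prescribed set with $|D|/N$ bounded away from zero, then w.h.p., for all sets $A$,*

$$\sum_{i\in D}\big(|m_i(A)-x_A|-C_\delta\big)_+\le\delta x_A|D|.\tag{S1}$$

*Proof.* Fix $A$ of size $s\ge1$, write $x=x_A$, and let $Y$ be one summand. Take $\xi=\delta/4+\frac12\max(0,-\ln x)$. For $x\ge1$,

$$\mathbb Ee^{\xi Y}\le1+2e^{-\xi C_\delta}e^{\xi^2x}.$$

For $x<1$,

$$\mathbb Ee^{\xi Y}\le1+\sum_{j>C_\delta}\frac{(e^\xi x)^j}{j!}\le1+x\sum_{j>C_\delta}\frac{e^j}{j!}.$$

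Both bounds are at most $e^{\xi\delta x/2}$ when $C_\delta$ is large. Hence (S1) fails for $A$ with probability at most $\exp(-\xi\delta Ks|D|/2N)$. There are at most $(eK/x)^s\le\exp[s(\ln(eK)+2\xi)]$ sets of size $s$. Since $K\to\infty$, the union bound tends to zero. ∎

Take $D$ to be the whole network. Since $\delta$ is arbitrary, we obtain three consequences.

* **(G1)** For all $A$ and $D$, $L(A,D)\le(x_A+C_\delta)|D|+\delta K|A|$.
* **(G2)** Fix $b>0$. If $|A|\le bN/2$, the neurons with at least $bK$ inputs in $A$ receive $o(K|A|)$ links from $A$. There are therefore $o(|A|)$ of them.
* **(G3)** For each $A$, all but $o(N)$ neurons have $m_i(A)=x_A+o(K)$. In particular, all but $o(N)$ have $\phi_i[t]=F(\rho_t)+o(1)$.

For (G2), note that each such neuron contributes at least $m_i(A)/3$ to (S1). We also need a quantitative form of (G3).

* **(G4)** For each $A\subset E$, at most $2N/(\delta^2K_E)$ neurons have $m_i(A)>x_A+\delta K_E$.

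Each neuron does so with probability at most $e^{-2\delta^2K_E}$. A union bound over pairs of sets shows that (G4) fails with probability at most $4^Ne^{-4N}$.

Call a neuron *$\delta$-poor* if it has fewer than $(1-\delta)K_E$ targets in $E$. Call it *irregular* if it is $\delta$-poor or has more than $2K$ targets. Let $B$ consist of the irregular neurons and all neurons reached from them in one or two steps.

Out-degrees are binomial, so a neuron is irregular with probability at most $e^{-c'K}$, for some $c'>0$. This remains true after conditioning on a path of length at most two, which affects only two input sets. Thus $\mathbb E|B|\le3K^2Ne^{-c'K}$, and w.h.p. $|B|=o(N/K)$.

### B. Confining the reach of inhibition

Fix a small $\delta>0$. By (G1), there is $\gamma>0$ such that

$$0<|A|\le N/K,\quad |D|\le\gamma K|A|\quad\Longrightarrow\quad L(A,D)<\delta K_E|A|.\tag{S2}$$

For $S\subset E$ define

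$$h_w(S)=\frac a{K_E}\sum_{v\in I,\ v\to w}m_v(S),\qquad \widehat S=S\cup\{w\in E\setminus B:\ h_w(S)\ge\delta\}.$$

If $E_{t-1}\subset S$, then $h_w(S)$ bounds the probability that $w$ has an input in $I_t$. We call $\widehat S$ the *shadow* of $S$. It increases with $S$.

Part (ii) below adapts the closure procedure used for expanders in proof complexity [12].

**Lemma 2.** *There is $\beta\in(0,1/2)$ such that the following hold w.h.p., with $n_*=\beta N/K$.*

*(i) If $S\subset E$ and $|S|\le2n_*$, then $|\widehat S|\le\gamma K|S|/2$.*

*(ii) Every $A\subset E$ with $|A|\le n_*$ lies in a set $S=\mathrm{cl}(A)\subset E$, with $|S|\le2|A|$, such that each neuron of $E\setminus S$ sends fewer than $\delta K_E$ links into $\widehat S$.*

*Proof.* (i) For $w\notin B$, only the set $S'$ of regular neurons of $S$ contributes to $h_w(S)$. Let $R$ be the set of inhibitory targets of $S'$. Then $|R|\le2K|S|\le4\beta N$.

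Put $b=\delta p/(2a)$, $\delta'=b\gamma/8$ and $C'=1+C_{\delta'}$. Since $x_{S'}\le1$, Lemma 1 gives, for $v\in I$,

$$m_v(S')\le C'\,\mathbf 1_R(v)+y_v,\qquad y_v\ge0,\qquad \sum_vy_v\le\delta'K|S|.$$

Every $w\in\widehat S\setminus S$ therefore satisfies $\sum_{v\to w}y_v\ge bK$ or $m_w(R)\ge bK/C'$.

The inputs of such a $w$ have at most $2K$ targets each. So the first alternative holds for at most $2\delta'K|S|/b=\gamma K|S|/4$ neurons. If $\beta\le b/(8C')$, then (G2) shows that the second holds for $o(|R|)=o(K|S|)$ neurons. This proves (i).

(ii) Set $\mathrm{cl}(\emptyset)=\emptyset$. Otherwise start from $A$ and add, one at a time, excitatory neurons that send at least $\delta K_E$ links into the current shadow.

Suppose that $|A|$ neurons get added. Call their set $A'$, and put $S=A\cup A'$. By monotonicity, $L(A',\widehat S)\ge\delta K_E|A'|$. By (i), $|\widehat S|\le\gamma K|A'|$. This contradicts (S2), so the procedure stops earlier. ∎

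### C. Proof of Theorem 1

Put $E_{-1}=\emptyset$. Call $w\in E$ *clean* at step $t$ if $U_w[t+1]<\phi_w[t]$ and $U_v[t]\ge\phi_v[t-1]$ for all its inhibitory inputs $v$. A clean neuron outside $E_t$ fires at $t+1$, in either model and under every rule. Moreover,

$$\mathbb P(w\text{ is clean}\mid\mathcal G_t)=\phi_w[t]\prod_{v\in I,\ v\to w}\big(1-\phi_v[t-1]\big).\tag{S3}$$

Let $R\subset E\setminus B$ be $\mathcal G_t$-measurable. Let $X$ count its clean neurons, and let $\mu$ be the conditional mean of $X$. Each $w\in R$ shares an inhibitory input with fewer than $2K^2$ others. Hence $R$ splits into $2K^2$ classes, within each of which the events are independent. Hölder's inequality over the classes, as in Ref. [13], gives

$$\mathbb E\big(e^{-\xi X/2K^2}\mid\mathcal G_t\big)\le\exp\big[\mu(e^{-\xi}-1)/2K^2\big].$$

It follows that

$$\mathbb P\big(X<(1-\delta)\mu\mid\mathcal G_t\big)\le e^{-\delta^2\mu/4K^2}.\tag{S4}$$

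The activity is also bounded above. Since $F(\rho^*+\delta)<\rho^*+\delta$, (G3) and the Chernoff bound show that the condition $\rho_t\le\rho^*+\delta$ persists at each step, except with probability $e^{-c'N}$. We work up to its first failure.

Let $H_t$ be the set of neurons having at least $\delta K$ inputs $v$ with $m_v(E_{t-1})>x_{t-1}+\delta K_E$. By (G4) and (G2), $|H_t|=o(N/K)$. If $w\notin H_t$ has an input in $E_t$, then (S3) is at least

$$F(1/K_E)\,(1-F(1))^{\delta K}\,(1-\rho^*-2\delta)^{K_I}\ \ge\ P_0:=e^{-\sigma K_I-\varepsilon K/3},\tag{S5}$$

provided $\delta$ is small and $K$ is large. We also require $\delta<(1-\rho^*)/10$ and $(1-10\delta)a\ge1$.

We now apply (S4) once per step, to a set that depends on the type of the step. Suppose that all earlier applications have succeeded.

*(a) High activity: $n_t\ge n_*$.* This includes $t=0$. Define

$$S_0=\mathrm{cl}\big((B\cup H_{t+1})\cap E\big).$$

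This set is determined by $E_t$ and has size $o(n_*)$. So $D=E_t\cup H_t\cup S_0$ has size $(1+o(1))n_t$. The definition of $B$ and (G1) give

$$L(E_t,E)\ge(1-\delta-o(1))K_En_t,\qquad L(E_t,D)\le(\rho^*+\delta+o(1))K_En_t .$$

Each neuron receives at most $K_E$ of these links. Thus $E_t$ has at least $(1-\rho^*)n_*/2$ targets in $E\setminus D$. Applying (S4) and (S5) to them gives

$$|E_{t+1}\setminus S_0|\ge(1-\rho^*)P_0n_*/4 .$$

*(b) Collapse: $n_{t-1}\ge n_*>n_t$.* Keep $S_0$ from the preceding step, so that it contains $(B\cup H_t)\cap E$. Put

$$A=E_t\setminus S_0,\qquad S_1=\mathrm{cl}(A),\qquad S=S_0\cup S_1\supset E_t .$$

The set $A$ sends at least $(1-\delta)K_E|A|$ links into $E$. Fewer than $\delta K_E|A|$ enter $S_0$, by Lemma 2(ii). Fewer than $\delta K_E|A|$ enter $S_1$, by (S2). Hence $A$ has at least $|A|/2$ targets in $E\setminus S$. Applying (S4) and (S5) to them gives

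$$|E_{t+1}\setminus S|\ge P_0|A|/4\ge M:=(1-\rho^*)P_0^2n_*/16 .$$

*(c) Recovery: $n_{t-1},n_t<n_*$.* Keep $S_0$, $S_1$ and $S$ from the latest collapse, and write $Z_t=E_t\setminus S$. We show by induction that

$$|Z_t|\ge\max(M,|Z_{t-1}|).$$

This holds just after the collapse, when $Z_{t-1}=\emptyset$.

From the links that go from $Z_t$ to $E$, discard those entering $\widehat S_0$, $\widehat S_1$ or $Z_t\cup\widehat Z_{t-1}$. By Lemma 2 and (S2), each of these three sets takes fewer than $\delta K_E|Z_t|$ links.

Choose $b>0$ so that $F(z)\ge(1-\delta)az$ for $z\le b/p$. Discard also the links into neurons with at least $bK$ inputs in $Z_t$. By (G2), at least $(1-5\delta)K_E|Z_t|$ links remain.

Every remaining endpoint $w$ lies outside $B\cup S\cup E_t$. It satisfies $\phi_w[t]\ge(1-\delta)a\,m_w(Z_t)/K_E$ and

$$\sum_{v\in I,\ v\to w}\phi_v[t-1]\le h_w(S_0)+h_w(S_1)+h_w(Z_{t-1})<3\delta .$$

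By (S3), these endpoints have $\mu\ge(1-9\delta)a|Z_t|$. Then (S4) gives $|Z_{t+1}|\ge(1-10\delta)a|Z_t|\ge|Z_t|$, which completes the induction.

In all three cases $\mu\ge M$, and success implies $E_{t+1}\neq\emptyset$. The first failure occurs at any given step with probability at most

$$e^{-\delta^2M/4K^2}+e^{-c'N}\le2\exp\big(-Ne^{-2\sigma K_I-\varepsilon K}\big).$$

Summing over the steps proves (3). ∎

## II. Inhibitory weights that silence the network

Below, $\langle\cdot\rangle_t$ denotes the conditional mean given the graph and all spikes up to time $t$.

### A. Growth from low activity

If all out-degrees are $O(K)$, then $\sum_i\phi_i[t]=O(n_t)$. Every spike count at time $t+1$ then has conditional variance $O(n_t)$. Since $\phi_i[t]\le F(1)<1$, we also have

$$\mathbb P(n_{t+1}=0\mid\text{past})\ge e^{-O(n_t)}.\tag{S6}$$

**Lemma 3.** *For each $\lambda\in(1,a)$ there are $\delta_0,\theta_0>0$ such that w.h.p., whenever $\rho_t\le\theta_0$,*

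$$\sum_{w\in E\setminus E_t}\phi_w[t]\ge\lambda n_t-a\,\#\{\delta_0\text{-poor neurons in }E_t\}.$$

*Proof.* Each neuron that is not poor sends at least $(1-\delta_0)K_E$ links into $E$. By (G1), at most $(\theta_0+o(1))K_En_t$ links from $E_t$ end in $E_t$. By (G2), $o(Kn_t)$ end at neurons with at least $2\theta_0K$ inputs in $E_t$. For small $\theta_0$, each other link contributes at least $(1-\delta_0)a/K_E$ to the sum. Taking $\delta_0$ and $\theta_0$ small gives the claim. ∎

**Lemma 4.** *Let all out-degrees be $O(K)$, let $n^\dagger\to\infty$, and let $k_t$ count the spikes in a fixed set of neurons. Suppose that, whenever $n_t<n^\dagger$,*

$$\langle n_{t+1}\rangle_t\ge\lambda n_t-C_1k_t,\qquad\langle k_{t+1}\rangle_t\le\eta n_t,$$

*with positive constants satisfying $\lambda':=\lambda-(4C_1+1)\eta>1$. Then from any state, with probability bounded away from zero, $n_t$ leaves $(0,n^\dagger)$ within $O(\ln n^\dagger)$ steps.*

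*Proof.* Call a step typical if both counts are within $\eta n_t$ of their conditional means. By Chebyshev's inequality this fails with probability $O(1/n_t)$.

Along typical steps, $n_t\ge n_{t-1}/2$ implies $k_t\le4\eta n_t$, and so $n_{t+1}\ge\lambda'n_t$. The count therefore at least halves at each step for a while, and afterwards grows geometrically.

Stop when $n_t\ge n^\dagger$ or $n_t\le b$, where $b$ is a large constant. Along typical steps this takes $O(\ln n^\dagger)$ steps, and the failure probabilities sum to $O(1/b)<1/2$. If $n_t\le b$, apply (S6). ∎

### B. Periodic pulses: proof of Theorem 2

For $\alpha\ln N\le K\le N/\ln^2N$, three further properties hold w.h.p.

1. All out-degrees are $O(K)$, by the Chernoff bound.
2. Each neuron has $o(K)$ targets that are $\delta_0$-poor. To see this, fix $\eta>0$ and a set $A$ of size $j=\lceil\eta K\rceil$. A given neuron projects to all of $A$ with probability $(K/N)^j$. Independently, $L(A,E\setminus A)<(1-\delta_0)jK_E$ has probability at most $e^{-c'jK}$. The union bound is $N(Ke^{-c'K})^j\to0$.
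3. Any two neurons are joined by $o(K)$ paths of length two. Their number is dominated by $1+\mathrm{Bin}(K,K/N)$, and the binomial exceeds $\eta K$ with probability at most $(eK/\eta N)^{\eta K}=o(N^{-2})$.

Fix a small $\delta$ and put $g=1/\delta$. We follow one period from an arbitrary state.

*Growth.* While the weights vanish, apply Lemma 4 with $n^\dagger=(\rho^*-\delta)N_E$, letting $k_t$ count the spikes of poor excitatory neurons. Its first hypothesis holds, for some $\lambda>1$, by Lemma 3 when $\rho_t\le\theta_0$ and by (G3) otherwise. Its second holds by property 2. So, with probability bounded below, within $O(\ln N)$ steps the network either dies or reaches $\rho_{t_0}\ge\rho^*-\delta$ at some time $t_0$.

*Spreading to every neighborhood.* Call $i$ *weak* at time $t$ if $m_i(E_t)<(\rho^*-2\delta)K_E$. Choose $\delta'\in(0,\delta)$ with

$$(K_E-2\delta'K)F(\rho^*-2\delta)\ge(\rho^*-2\delta)K_E+\delta'K .$$

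Call $i$ *unlucky* at time $t>t_0$ if $m_i(E_t)<\langle m_i(E_t)\rangle_{t-1}-\delta'K$. A neuron with at most $2\delta'K$ weak inputs at $t-1$ can be weak at $t$ only if it is unlucky.

We claim that w.h.p. no neuron has more than $\delta'K$ unlucky inputs at any time before the pulse acts. For a neuron $w$, consider

$$\Psi=\sum_{i\to w}\big|m_i(E_t)-\langle m_i(E_t)\rangle_{t-1}\big|.$$

Its conditional mean is at most $K^{3/2}$. Changing the spike of $j$ changes $\Psi$ by at most the number $c_j$ of two-step paths from $j$ to $w$. Since $\sum_jc_j\le K^2$, property 3 gives $\sum_jc_j^2=o(K^3)$.

McDiarmid's inequality [14] bounds the probability of exceeding the mean by $y$ by $\exp(-2y^2/\sum_jc_j^2)$. Hence $\mathbb P(\Psi\ge\delta'^2K^2)=o(N^{-2})$, and a union bound proves the claim.

Let $Y_0$ be the set of weak neurons at $t_0$. By (G3) it has size $o(N)$. Let $Y_{j+1}$ be the set of neurons with at least $\delta'K$ inputs in $Y_j$. By induction, every weak neuron at $t_0+j$ is unlucky or lies in $Y_j$. By (G2), $|Y_{j+1}|\le|Y_j|/2$. After more than $\log_2N$ steps, every neuron therefore has at most $\delta'K$ weak inputs.

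*The pulse.* Let the weights be on at times $s$ and $s+1$. For large $C$, the last conclusion holds at times $s-1$ and $s$. Condition on the excitatory history up to $s$. Inhibitory neurons are never inhibited, so all their spikes at $s$ and $s+1$ are conditionally independent. One that was not weak at the preceding time fires with probability at least $\rho^*-2\delta$.

Call $w\in E$ *open* at $t\in\{s,s+1\}$ if $m_w(I_t)<\delta K$. A neuron that is not open has $V_w[t]\le0$. Summing over the possible sets of active inputs gives, for small $\delta$,

$$\mathbb P(w\text{ is open at }t)\le(e/\delta)^{\delta K}(1-\rho^*+2\delta)^{K_I-2\delta K}\le e^{-\sigma K_I+\varepsilon K/3}.$$

A neuron of $E_{s+2}$ must be open at $s+1$ and have an excitatory input that was open at $s$. So the conditional mean of $n_{s+2}$ is at most

$$M'=NKe^{-2\sigma K_I+2\varepsilon K/3}.$$

By Markov's inequality and (S6), $n_{s+3}=0$ with probability at least $\frac12e^{-O(M')}$.

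Each period thus ends in silence with probability at least a constant times $e^{-O(M')}$, whatever its initial state. This proves (4). ∎

### C. Constant weights: proof of Theorem 3

*Constants.* Put $\lambda=a^{3/4}$, $\eta=(\lambda-\sqrt a)/6$ and $\Lambda=3a/p$. Take $\delta_0,\theta_0$ from Lemma 3. Choose $\theta>0$ so small that $\theta'=\Lambda^4\theta$ satisfies

$$\theta'\le\theta_0,\qquad a\theta'\le\tfrac1{10},\qquad(1-a\theta')F(z)\ge\lambda z\ \text{ on }[0,\theta'].$$

Choose an integer $d$ so large that

$$2(1-a^{5/4}\theta)^d\le\zeta u,\qquad\text{where}\quad u=\tfrac12(1-a\theta)^d,\quad\zeta=\frac p{8a\Lambda}.$$

Put $\nu=q/(4d)$ and $g_1=2\Lambda/(u\nu)$. Next take $\delta$ small, and set $x_*=\Lambda C_\delta/\delta$. Then take $\kappa$ small, and set $c_1=\theta\kappa/20$ and $g_2=4/c_1$. Finally take $c$ small and $C$ large. This order is possible because $C_\delta$ in Lemma 1 does not depend on the set $D$.

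*Weights.* Prescribe disjoint sets of $qN/2$ *sensors*, $\nu N$ *gates* and $\kappa N$ *silencers* in $I$.

Treat the gates in turn, assigning to each one $d$ of its inputs that are still unassigned sensors. At least $qN/4$ sensors are always unassigned, so this succeeds w.h.p. for $K\ge C\ln N$. The assignment depends only on the input sets of the gates. The nonzero inhibitory weights are:

| Link | Weight |
|---|---|
| assigned sensor → its gate | $KJ$ |
| gate → silencer | $g_1J$ |
| silencer → excitatory neuron | $g_2J$ |

Each neuron receives total inhibitory weight $O(KJ)$, so the mean weight is $O(J)$. For large $C$, w.h.p. no neuron is $\delta_0$-poor, and each has at most $2K$ targets, of which at most $2\kappa K$ are silencers.

All statements below concern the first $\ln^{3/2}N$ steps. Let $G_t$ be the set of gates that fire at $t$, and $k_t$ the number of silencers that do.

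*Step 1: a fresh volley is fatal.* We show that w.h.p., if at least $c_1N$ silencers fire for the first time at $t$, then $E_{t+1}=\emptyset$.

Fix $w\in E$. Condition on the initial state, the variables $U$, and the whole graph except the inhibitory inputs of $w$. List the silencers in order of their first spikes, breaking ties by index, and then list the rest of $I$. Reveal in this order whether each neuron is an input of $w$.

A silencer has no effect before it fires, so each entry of the list is determined by the earlier answers. The answers therefore form a uniformly random arrangement of $K_I$ ones among $qN$ places.

Cut the list into blocks of length $c_1N/2$. For large $C$, the Chernoff bound shows that w.h.p. every full block contains at least $c_1K/4$ inputs, simultaneously for all $w$. A volley of $c_1N$ first spikes covers a block. Since $g_2c_1K/4=K$, it makes $V_w[t]\le0$ for every $w\in E$.

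*Step 2: one-step estimates.* Put $\ell=\ln^2N\le N/K$. By Chebyshev's inequality, w.h.p. the spike count of each class at every time $t+1$ is within $o(\max(n_t,\ell))$ of its conditional mean. We assume this from now on. The degree bounds give $\langle n_{t+1}\rangle_t\le2an_t/p$ and $\langle k_{t+1}\rangle_t\le2a\kappa n_t/p$. Hence

$$n_{t+1}\le\Lambda\max(n_t,\ell),\qquad k_{t+1}\le\Lambda\kappa\max(n_t,\ell).\tag{S7}$$

The active silencers send at most $2Kk_t$ links. Let $R$ be the set of their targets. Inhibition lowers $\langle n_{t+1}\rangle_t$ by at most $(a/K_E)\min\{L(E_t,R),\,2g_2Kk_t\}$. Lemma 3 and (G1) then give, for $\rho_t\le\theta'$,

$$\langle n_{t+1}\rangle_t\ge(\lambda-\eta)n_t-\frac{2a}p\min\{x_t+C',\,g_2\}\,k_t,\tag{S8}$$

where $C'$ depends only on $a$ and $p$.

Let $s$ be the first time with $\rho_s>\theta$, possibly infinite. By (S7), $s\ge3$ for small $c$, and $\rho_t\le\theta'$ for $t\le s+3$.

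*Step 3: the silencers stay quiet until $s+2$.* Call a gate *ready* at $t$ if neither it nor any of its assigned sensors fires at $t$. A ready gate $i$ fires at $t+1$ with probability $\phi_i[t]$.

W.h.p., at least a fraction $u$ of the gates is ready at every $t\le s$. For $t=0$ this holds because $c$ is small. For $t\ge1$, condition on the past. Different gates are then ready independently, and by (G3) all but $o(N)$ are ready with probability at least $(1-a\theta)^{d+1}-o(1)>1.5u$.

Suppose $t\le s$ and $x_{t+1}\ge x_*$. By (S7), $x_t\ge x_{t+1}/\Lambda\ge C_\delta/\delta$. Lemma 1, applied to the gates, shows that $|\phi_i[t]-F(\rho_t)|$ has average at most $2a\delta\rho_t$ over them. For small $\delta$, the set $G=G_{t+1}$ thus has size at least $u\nu\rho_tN/2$. Therefore

$$g_1x_G\ge\Lambda x_t\ge x_{t+1}.$$

The net input of a silencer consequently satisfies

$$\big(m_i(E_{t+1})-g_1m_i(G)\big)_+\le|m_i(E_{t+1})-x_{t+1}|+\frac{x_{t+1}}{x_G}\,|m_i(G)-x_G|.$$

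By Lemma 1, the right side has average at most $(3+g_1)\delta x_{t+1}$ over the silencers. We obtain

$$k_{t+2}\le C_2\,\delta\kappa\,n_{t+1}\qquad(t\le s,\ x_{t+1}\ge x_*),\tag{S9}$$

with $C_2$ independent of $\delta$ and $\kappa$.

*Step 4: activity dies or reaches $\theta$.* Let $2\le t\le s+2$. We bound the last term of (S8) by $\eta\max(n_{t-1},\ell)$.

If $x_{t-1}\ge x_*$, the bound follows from (S9) for small $\delta$, because $g_2\kappa=80/\theta$. Otherwise $x_t\le\Lambda x_*$, and it follows from (S7) for small $\kappa$. Hence

$$n_{t+1}\ge\lambda n_t-3\eta\max(n_{t-1},n_t,\ell).$$

Once $n_t\ge\max(\ell,n_{t-1}/2)$, the count therefore grows by a factor at least $\sqrt a$ per step until time $s+3$.

So from time 2 the trajectory has at most three stages: repeated halving, one stay below $\ell$, and geometric growth. For small $\kappa$, (S8) and the bound on $\langle k_{t+1}\rangle_t$ allow us to apply Lemma 4 with $n^\dagger=\ell$. Repeated application shows that w.h.p. the stay in $(0,\ell)$ lasts at most $\ln N$ steps.

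Thus either $\tau=O(\ln N)$, and we are done, or $s=O(\ln N)$. In the latter case, sum (S9) over the times at which it applies, and (S7) over the others. The geometric stages give

$$\sum_{t=2}^{s+2}k_t\le C_3\,\delta\kappa N+O(N/K+\ell\ln N)\le c_1N.\tag{S10}$$

Here $C_3$ is independent of $\delta$ and $\kappa$, and the last inequality holds for small $\delta$.

*Step 5: the gates shut.* Since $n_s>n_{s-1}$, Step 4 gives $\sqrt a\,\theta\le\rho_{s+1}\le\rho_{s+2}\le\rho_{s+3}$.

In either model, a sensor $j$ fires at $s+2$ if $U_j[s+1]\ge\phi_j[s]$ and $U_j[s+2]<\phi_j[s+1]$. Given $\mathcal G_{s+1}$ these events are independent. By (G3), all but $o(N)$ of them have probability at least

$$(1-a\theta')F(\rho_{s+1})-o(1)\ge a^{5/4}\theta-o(1).$$

By the choice of $d$, w.h.p. at most a fraction $\zeta u$ of the gates has no active assigned sensor at $s+2$. Only these gates can fire at $s+3$. So $G=G_{s+3}$ satisfies

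$$|G|\le2a\zeta u\nu\rho_{s+2}N,\qquad g_1x_G\le x_{s+2}/2\le x_{s+3}/2 .$$

By (G3), all but $o(N)$ silencers then have net input at least $x_{s+3}/2-o(K)$. Each of them fires at $s+4$ with probability at least $\theta/2$, unless it is refractory. The refractory fraction is at most $a\theta'+o(1)<1/5$. Hence

$$k_{s+4}\ge\theta\kappa N/3>5c_1N .$$

By (S10), at most $c_1N$ of these silencers fired between times $2$ and $s+2$. At one of the four times $0$, $1$, $s+3$, $s+4$, at least $c_1N$ silencers therefore fire for the first time. Step 1 gives $\tau\le s+5=O(\ln N)$. ∎
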